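# The Price of Hidden Task Identities in Multi-task Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces many related reinforcement-learning tasks should eventually stop paying for exploration in each of them. Guarantees of this kind for tasks of hidden type have relied on well-separated types, or on training tasks long enough to be solved one at a time. We need neither condition, and we allow general function approximation. Each task lasts $K$ episodes and is drawn from an unknown distribution $p$ over $C$ unknown Markov decision processes. These have $A$ actions, Bellman rank at most $d_0$, and optimal value functions in a class $\mathcal F$. After polynomially many tasks, our algorithm has per-task regret $O(\sum_c\min\{\sqrt{p_cK},p_cK\}\ln^{3/2}(10K))$, whatever the sizes of $d_0$, $A$, $\mathcal F$ and the state space. Up to the logarithm, this is optimal for every $p$ with no probability above $1/2$, even for an agent that is given $p$ and the models. We also determine how many tasks are needed. For fixed $C$ and $K$, and $\ln|\mathcal F|\ge d_0$, the answer is $(d_0A)^2\ln|\mathcal F|$ up to logarithmic and horizon factors. If the types are revealed, $d_0A\ln|\mathcal F|$ tasks suffice.

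## 1 INTRODUCTION

A tutoring system meets many students and a medical decision aid meets many patients, but each encounter is brief. If the individuals fall into a few types, earlier encounters ought to reduce each new one to a choice among a few strategies. The difficulty is that the types are neither described in advance nor observed.

Brunskill and Li [2013] gave the first sample-complexity analysis of this problem. Their algorithm explores the early tasks thoroughly, clusters them, and then identifies the type of each later task. It assumes finite Markov decision processes (MDPs) of known diameter, a known gap between the models, and a lower bound on the type probabilities. It also assumes that each task is long enough to visit every state–action pair many times. They asked whether such assumptions can be relaxed, whether the results extend to function approximation and dynamic Bayes networks, and whether the task distribution has any provable value.

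The clustering approach cannot be carried over directly. In a large state space, two short tasks may share almost no states, and no task reveals enough to estimate its own model.

We answer the three questions for episodic tasks.

- **Assumptions.** We need no gap, diameter, minimum probability or minimum task length.
- **Function approximation.** Our result covers realizable value classes of low Bellman rank, including finite, linear, block and low-rank MDPs. It also covers dynamic Bayes networks of unknown structure. The complexity of the class affects only a one-time polynomial cost.
- **The task distribution.** The optimal per-task regret is $\sum_c\min\{\sqrt{p_cK},p_cK\}$ up to a power of $\ln K$. This is at most $\sqrt{CK}$, and is much smaller for skewed distributions. We attain it without knowing $p$.

We then show that the one-time cost is optimal in the Bellman rank, the number of actions and the size of the class simultaneously. Hiding the types squares the factor $d_0A$.

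The main idea is a way to reject a hypothesis without knowing which type it is meant to describe. Two episodes from the same task give an unbiased estimate of a product of two Bellman errors. These products bound the probability of the types for which the hypothesis can be correct. If the bound is too weak to guide exploration, then some policy we have tried has noticeably different returns on different types. We use that policy to divide the population of tasks.

## 2 PRELIMINARIES

There are $C$ MDPs, called *types*, with a common state space, action space, initial state and horizon $H$. Their transitions and rewards may differ arbitrarily. Rewards are nonnegative, and the return of an episode lies in $[0,1]$. Let $V_c(\pi)$ be the expected return of policy $\pi$ in type $c$, and let $V_c^*$ be the optimal value.

The agent faces $T$ tasks. Each has a hidden type $c$, drawn independently from an unknown distribution $p$, and consists of $K$ episodes in that MDP. If the agent uses policies $\pi_1,\dots,\pi_K$, its *regret* in the task is $\sum_k(V_c^*-V_c(\pi_k))$. Expected regret includes the average over $c$. Define

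$$R_p=\sum_{c}\min\{\sqrt{p_cK},\,p_cK\},\qquad \Lambda=\ln(10K),\qquad \rho_k=\sqrt{\Lambda/k}.$$

We have $\sqrt K\le R_p\le\min\{K,\sqrt{CK}\}$. By Hoeffding's inequality, an average of $k$ returns exceeds its mean by $\rho_k$ or more with probability at most $1/(100K^2)$. The same holds in the other direction.

We describe function approximation in the style of Jiang et al. [2017] and Du et al. [2021]. The agent has a class $\mathcal F$ of *hypotheses*, finite until Section 3.3. Each $g\in\mathcal F$ specifies a policy $\pi_g$, a predicted value $v_g\in[0,1]$, and a possibly randomized *probe* policy. A trajectory $\tau$ of the probe of $g$ gives every $f\in\mathcal F$ a known score $\ell_g(f,\tau)$. The mean score in type $c$ is written $\mathcal E_c(g,f)$. In the main examples it is the average Bellman error of $f$ on the states visited by $\pi_g$.

The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of $\ln(2KCdW/\delta)$, where $d$ and $W$ are introduced in Section 4 and $\delta$ is the failure probability.

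## 3 MULTI-TASK RL FROM SHORT TASKS

Algorithm 1 has two phases. The first collects a pool of policies and selects a short list from it. The second treats that list as a bandit problem in every new task. The agent never estimates the model of an individual task.

---

**Algorithm 1** Short-Task Multi-task RL

1. Let the pool $\Pi$ contain one arbitrary policy.
2. Let the queue contain the filter that accepts every task.
3. **While** the queue is nonempty, remove a filter $\phi$ and run Explore($\phi$). If it returns a split, add both children to the queue.
4. Select a list $L$ from $\Pi$.
5. Play $L$ in every remaining task (Section 3.2).

---

### 3.1 PHASE ONE

**Filters.** A *filter* plays some episodes at the start of a task and then accepts or rejects the task. Its *length* is the number of episodes it uses. Its *weights* are $\mu_c=p_c\Pr(\text{accept}\mid c)$, and its *mass* is $m=\sum_c\mu_c$.

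A *split* of a filter is a triple $(\pi,b,k)$, where $b\in\{0,1/K,\dots,1\}$ and $k$ is an integer with $1\le k\le K/4$. It defines two children. Each runs the filter and then plays $\pi$ for $k$ more episodes, obtaining an average return $\hat V$. The lower child accepts if the filter accepts and $\hat V\le b+\rho_k$. The upper child accepts if the filter accepts and $\hat V\ge b-\rho_k$. The children overlap, so a type near the threshold is not lost.

Let $m_-$ and $m_+$ be the masses of the children, and put

$$\Delta=m-\max\{m_-,m_+\},\qquad u=\min\{m_-,m_+\}.$$

We estimate the three masses on fresh tasks. The split is *approved* if the resulting estimates satisfy $\hat\Delta\ge3k/K$ and $\hat u\le1.75\hat\Delta$.

**Support of a hypothesis.** Fix a filter and hypotheses $g_1,\dots,g_i$. The *support* of $f$ is

$$\kappa_i(f)=\min_{\|\alpha\|_2\le\sqrt K}\ \sum_c\mu_c\Big(1-\sum_{j=1}^i\alpha_j\mathcal E_c(g_j,f)\Big)^2. \tag{1}$$

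If $f$ has zero error in type $c$, then $\kappa_i(f)\ge\mu_c$.

Although (1) involves the hidden types, it can be estimated. Introduce a dummy probe $g_0$ whose score is always $1$, and let

$$M(f)_{jl}=\sum_c\mu_c\,\mathcal E_c(g_j,f)\,\mathcal E_c(g_l,f),\qquad 0\le j,l\le i.$$

The sum in (1) is the quadratic form of $M(f)$ at the vector $(1,-\alpha)$. On a fresh task, run the filter, one probe of $g_j$, and one probe of $g_l$. Use two separate episodes even if $j=l$. Given the type, these three experiments are independent. The acceptance indicator times the two scores therefore has mean $M(f)_{jl}$, for every $f$.

Averaging over $n$ tasks per entry gives a symmetric matrix $\hat M(f)$. Using it in place of $M(f)$ defines $\hat\kappa_i(f)$. Algorithm 2 explores optimistically among the hypotheses with enough estimated support.

---

**Algorithm 2** Explore($\phi$)

**For** each level $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge1/K$, start a new matrix $\hat M$ by estimating its $(0,0)$ entry. Then, **for** $i=1,\dots,N$:

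1. Choose $g_i$ to maximize $v_f$ subject to $\hat\kappa_{i-1}(f)\ge3\theta/8$. If no $f$ qualifies, go to the next level.
2. Add $\pi_{g_i}$ to $\Pi$.
3. Examine all splits $(\pi_{g_i},b,k)$ of $\phi$. If one is approved, **return** it.
4. Estimate the entries $(i,0),\dots,(i,i)$, using $n$ fresh tasks for each.

If all levels end without a split, declare $\phi$ *final*.

---

**Selecting the list.** An *entry* is a pair $e=(\pi,k)$, where $\pi\in\Pi$ and the *budget* $k$ is a power of two. A *list* is a multiset of entries. In a random task, let $\hat V_e$ be the average of $k$ returns of $\pi$, with separate episodes for different entries. Define

$$F(L)=\mathbb E\max_{e\in L}(\hat V_e-\rho_{k_e})_+,\qquad G(L)=KF(L)-5\sqrt\Lambda\sum_{e\in L}\sqrt{k_e},$$

with $F(\emptyset)=0$. If the budgets in $L$ total at most $K$, one task yields an unbiased estimate of $F(L)$.

Put $K'=K/(3\Lambda)$. For each power of two $R'\in[1,2K]$, build a list as follows. Allow only entries with $k\le K'$ and $\sqrt k\le R'$, and give each the cost

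$$\chi(e)=k/K'+\sqrt k/R'\ \in[1/K,2].$$

Starting from the empty list, repeatedly add the entry with the largest estimated increase in $F$ per unit cost. Stop when the total cost reaches $2\Lambda$. Every list examined has cost at most $2\Lambda+2\le3\Lambda$, so its budgets total at most $K$. Among the lists built for the different $R'$, select the one with the largest estimated $G$.

### 3.2 PHASE TWO

In a new task, each entry $e=(\pi,k)$ of $L$ has an index, initially $+\infty$. After $j$ plays of the entry, with $0<j<k$, the index is its average return plus $\rho_j$. After $k$ plays, the index is frozen at $\hat V_e-\rho_k$. In each episode the agent plays an entry of largest index.

An entry is thus treated optimistically until its budget is spent, and pessimistically afterwards. This lets the agent spend little on policies that only rare types need.

### 3.3 ADDITIONAL ALGORITHM DETAILS

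We assume $K\ge3\Lambda$. Otherwise $K<16$ and our regret bound is trivial. With sufficiently large absolute constants, set

$$N=\Theta\big(Cd\ln(2CdWK)\big),\qquad n=\Theta\big(K^4W^2(N+\ln(K|\mathcal F|/\delta))\big).$$

Each mass is estimated from $\tilde O(K^2)$ fresh tasks, and each value of $F$ from $\tilde O(K^4)$. Unused episodes in phase one are played arbitrarily.

The algorithm gives up if it is about to create a filter longer than $K/2$, or to perform more than $K^2/4$ splits. Every experiment therefore fits in one task, and phase one has a deterministic maximum length.

The class $\mathcal F$ may also be infinite. Then $|\mathcal F|$ stands for the size of a *cover*: a subset that contains, for each $f$, some $f'$ with

$$\sup_{g,\tau}|\ell_g(f,\tau)-\ell_g(f',\tau)|\le\frac1{200K^2W(N+1)}. \tag{2}$$

In this case the maximum in Algorithm 2 need only be attained to within $K^{-1/2}$.

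## 4 ANALYSIS

The analysis uses five assumptions.

1. The agent knows $C$. An upper bound suffices, since $p_c=0$ is allowed.
2. Each type $c$ has a hypothesis $f_c\in\mathcal F$ with $v_{f_c}=V_c^*$ and $\mathcal E_c(g,f_c)=0$ for all $g$.
3. For all $c$ and $g$, we have $\mathcal E_c(g,g)=v_g-V_c(\pi_g)$.
4. For a known $d\ge1$, each matrix $(\mathcal E_c(g,f))_{g,f}$ has rank at most $d$.
5. For a known $W\ge1$, every score satisfies $|\ell|\le W$, and $\mathbb E\ell^2\le W$ in every type.

Assumptions 2–5 concern one type at a time and express single-task learnability. The types need not share a low-rank factorization.

For the main examples, let $\mathcal F$ consist of $[0,1]$-valued action-value functions, and suppose it contains the optimal one of each type. Let $\pi_f$ be a fixed greedy policy for $f$, and put $v_f=\max_af_1(s_1,a)$. With $f_{H+1}=0$, write

$$D_h(f)=f_h(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a).$$

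- **Bellman rank** [Jiang et al., 2017]. Consider the mean of $D_h(f)$ when $\pi_g$ chooses the first $h-1$ actions and $\pi_f$ chooses $a_h$. Suppose this matrix in $(g,f)$ has rank at most $d_0$ for each $h$ and $c$. The probe draws $h$ uniformly, follows $\pi_g$ for $h-1$ steps, and then takes one of the $A$ actions uniformly. The score is $HA\,\mathbf 1\{a_h=\pi_f(s_h)\}D_h(f)$. Then $d=Hd_0$ and $W=4H^2A$. This includes block and low-rank MDPs.
- **Q-type Bellman rank.** Suppose instead that the rank bound holds when $\pi_g$ also chooses $a_h$. Use the probe $\pi_g$ and the score $\sum_hD_h(f)$. Then $d=Hd_0$ and $W=(H+1)^2$. This includes finite MDPs with $S$ states, where $d_0=SA$, and linear MDPs of dimension $d_0$. Both have covers of log-size $\tilde O(Hd_0)$.

In both cases Assumption 2 is the Bellman equation, and Assumption 3 follows by telescoping. Appendix B treats dynamic Bayes networks.

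**Theorem 1** *Under Assumptions 1–5, phase one of Algorithm 1 uses at most*

$$T_1=\tilde O\big(K^7(CdW)^2(Cd+\ln|\mathcal F|)\big)$$

*tasks. With probability at least $1-\delta$ over these tasks, the expected regret in each later task is*

$$O\big(R_p\ln^{3/2}(10K)\big).$$

The per-task bound does not involve $d$, $W$, $|\mathcal F|$ or $H$, even inside a logarithm. With $\delta=1/K$, the total expected regret is $KT_1+O(TR_p\Lambda^{3/2})$.

For a target accuracy $\epsilon\le1/2$, one can run the algorithm on only the first $K=O(C\epsilon^{-2}\ln^3(C/\epsilon))$ episodes of each task. In phase two, a uniformly random one of the policies played is then $\epsilon$-optimal in expectation.

We prove the theorem through seven lemmas. The first collects the estimation guarantees.

**Lemma 1** *With probability at least $1-\delta$, every mass estimate is accurate to $1/(100K)$, every estimate of $F$ is accurate to $K^{-2}$, and $|\hat\kappa_i(f)-\kappa_i(f)|\le1/(8K)$ for all $f$ in every round.*

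Proof. The first two claims follow from Hoeffding's inequality and a union bound. The number of estimates is polynomial in $K$ and $N$, and each uses fresh tasks.

For the third, fix a filter and a level, and condition on the history before that level begins. Let $B(f)$ be the matrix $\hat M(f)-M(f)$ at the end of the level, padded with zeros to size $N+1$.

Fix $f$ and a unit vector $x$. Each $g_i$ is chosen before row $i$ is sampled, so $x^\top B(f)x$ is a sum of martingale differences, one per task. A task contributes a variable bounded by $W^2$, with second moment at most $W^2$. Its coefficient is $x_i^2/n$ on the diagonal and $2x_ix_j/n$ off it. The differences are therefore bounded by $2W^2/n$, and their conditional variances total at most $2W^2/n$. Lemma 8 gives

$$\Pr\Big(|x^\top B(f)x|>\frac1{64K^2}\Big)\le2\exp\Big(-\Omega\Big(\frac n{K^4W^2}\Big)\Big).$$

Take a union bound over $f$, over the $O(K^2\Lambda)$ filters and levels, and over a $1/4$-net of the unit sphere of size $9^{N+1}$. We obtain $\|B(f)\|\le1/(32K^2)$ in operator norm.

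For an infinite class, apply this to the cover. By (2), passing from $f'$ to $f$ changes the norm by at most $1/(50K^2)$. In either case $\|B(f)\|\le1/(16K^2)$, and the same holds for every principal submatrix. Finally, $\|(1,-\alpha)\|_2^2\le2K$. □

From now on we work on the event of Lemma 1. The next two lemmas show that splitting is cheap, and that it stops only when the accepted types have similar returns.

**Lemma 2** *The algorithm does not give up, and every type $c$ has a final filter with $\mu_c\ge p_c/2$.*

Proof. By the accuracy of the mass estimates, an approved split has $\Delta\ge2k/K$ and $u\le2\Delta$.

Passing to either child adds $k$ to the length and removes at least $2k/K$ from the mass. The initial mass is $1$, so no filter is longer than $K/2$.

Since also $u\le m-\Delta$,

$$m_-^2+m_+^2=(m-\Delta)^2+u^2\le(m-\Delta)^2+2\Delta(m-\Delta)=m^2-\Delta^2.$$

The sum of the squared masses of the unsplit filters starts at $1$ and falls by at least $4/K^2$ with each split. There are therefore at most $K^2/4$ splits.

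For a type $c$, follow the lower child of each split $(\pi,b,k)$ if $V_c(\pi)\le b$, and the upper child otherwise. This path ends at a final filter after fewer than $K$ tests. Type $c$ fails each test with probability at most $1/(100K^2)$. □

Let $\sigma^2=c_0\Lambda^2/K$, where $c_0\ge1$ is a sufficiently large absolute constant.

**Lemma 3** *If no split of a filter using $\pi$ is approved, then $\sum_c\mu_c(V_c(\pi)-b_0)^2\le\sigma^2$ for some $b_0$.*

Proof. Write $V_c=V_c(\pi)$, and let $b_0$ be a median of these values under the weights $\mu$. Suppose the inequality fails. By symmetry, we may assume $\sum_c\mu_c(V_c-b_0)_+^2>\sigma^2/2$. We will find a split with $\Delta\ge4k/K$ and $u\le1.5\Delta$. By the accuracy of the mass estimates, such a split is approved.

Let $t(x)$ be the total weight of the types with $V_c\ge b_0+x$. Choose $x\in\{1,\frac12,\frac14,\dots\}$ to maximize $x^2t(x)$, and put $\beta=t(x)$.

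Types with $V_c-b_0<K^{-1/2}$ contribute at most $1/K$ to the sum. The others lie in at most $\Lambda$ dyadic bands, each contributing at most $4x^2\beta$. Hence

$$x^2\beta\ge\frac{c_0\Lambda}{16K}. \tag{3}$$

In particular $x\ge96/K$ and $\beta\ge1/K$.

By maximality, $t(x/2)\le4\beta$. Divide $[b_0+x/2,\,b_0+x)$ into twelve equal intervals. One of them has weight $z\le\beta/4$. Choose a grid point $b$ within $x/96$ of its center, and let $k=\lceil\Lambda(192/x)^2\rceil$. Every type outside this interval satisfies $|V_c-b|\ge x/96\ge2\rho_k$. For large $c_0$, inequality (3) gives $k\le\beta K/5$.

Let $a\ge\beta$ be the weight above the interval. Since $b_0$ is a median, $a+z\le m/2$. A type above the interval passes the lower test with probability at most $1/(100K^2)\le a/100$. The same holds for a type below the interval and the upper test. Thus

$$m_-\le m-0.99a,\qquad m_+\le1.01a+z\le m-0.99a.$$

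It follows that $\Delta\ge0.99a\ge4k/K$ and $u\le1.26a\le1.5\Delta$. □

The next lemma is a form of the standard elliptical potential argument.

**Lemma 4** *For any $g_1,\dots,g_N$, there are $i\le N$ and $\alpha\in\mathbb R^{i-1}$ with $\|\alpha\|_2\le1$ such that, for all $c$ and $f$,*

$$\Big|\mathcal E_c(g_i,f)-\sum_{j<i}\alpha_j\mathcal E_c(g_j,f)\Big|\le K^{-1/2}.$$

Proof. The vectors $X_j=(\mathcal E_c(g_j,f))_{c,f}$ span a space of dimension $D\le Cd$, and their coordinates are bounded by $W$. The claim is trivial if $D=0$. Otherwise choose a basis of maximum volume from among them. By Cramer's rule, each $X_j$ has a coefficient vector $a_j\in[-1,1]^D$ in this basis.

Put $\xi=1/(KW^2D)$ and $\Sigma_i=\xi I+\sum_{j<i}a_ja_j^\top$. If $a_i^\top\Sigma_i^{-1}a_i>1$ for every $i$, the determinant doubles at every step. This gives $2^N\le(1+N/\xi)^D$, contrary to the choice of $N$.

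So $a_i^\top\Sigma_i^{-1}a_i\le1$ for some $i$. Let $y=\Sigma_i^{-1}a_i$ and $\alpha_j=a_j^\top y$. Then

$$a_i=\sum_{j<i}\alpha_ja_j+\xi y,\qquad\|\alpha\|_2^2+\xi\|y\|_2^2\le1.$$

Each coordinate of the residual is at most $W\|\xi y\|_1\le W\sqrt{D\xi}=K^{-1/2}$ in absolute value. □

We can now prove the central step.

**Lemma 5** *For every type $c$ with $p_c\ge2/K$, the pool contains a policy $\pi_c$ with*

$$V_c^*-V_c(\pi_c)\le10\sigma/\sqrt{p_c}.$$

Proof. Take the final filter given by Lemma 2 and the level $\theta\in(p_c/2,p_c]$. By Assumption 2, $\kappa_i(f_c)\ge\mu_c\ge\theta/2$ for all $i$. So $f_c$ always qualifies in Algorithm 2, and this level runs for all $N$ rounds.

Take $i$ and $\alpha$ from Lemma 4, and write $g=g_i$. By the choice of $g$ and Lemma 1,

$$V_c^*\le v_g+\sigma,\qquad\kappa_{i-1}(g)\ge\theta/4.$$

The term $\sigma\ge K^{-1/2}$ allows for approximate maximization. Since the filter is final, Lemma 3 gives $b_0$ with

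$$\sum_{c'}\mu_{c'}(V_{c'}(\pi_g)-b_0)^2\le\sigma^2. \tag{4}$$

We claim that $E:=v_g-b_0$ is at most $4\sigma/\sqrt\theta$. We may assume $E\ge\sigma$, so that $\alpha/E$ is feasible in (1). By Assumption 3,

$$1-\frac{\mathcal E_{c'}(g,g)}E=\frac{V_{c'}(\pi_g)-b_0}E\qquad\text{for every }c'.$$

Apply Lemma 4 with $f=g$, and then (4) and the triangle inequality in $L^2(\mu)$. This gives

$$\frac{\sqrt\theta}2\le\sqrt{\kappa_{i-1}(g)}\le\frac{\sigma+K^{-1/2}}E\le\frac{2\sigma}E,$$

which proves the claim.

Inequality (4) also gives $b_0-V_c(\pi_g)\le\sigma\sqrt{2/\theta}$. Altogether $V_c^*-V_c(\pi_g)\le7\sigma/\sqrt\theta\le10\sigma/\sqrt{p_c}$. □

The pool may be large. The last two lemmas show that its size does not affect phase two.

**Lemma 6** *Playing a nonempty list $L$ whose budgets total at most $K$ earns expected total reward at least $G(L)-1$ in a task.*

Proof. Draw in advance the first $k_e$ returns of each entry. With probability at least $1-1/K$, for all $e$ and $j\le k_e$, the average of the first $j$ returns is within $\rho_j$ of its mean. Work on this event.

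The index of $e$ is always at least $\hat V_e-\rho_{k_e}$. So the entry played always has index at least $\max_e(\hat V_e-\rho_{k_e})$. A frozen entry has true value at least its index. An entry played $j$ times, with $0<j<k_e$, has true value at least its index minus $2\rho_j$. True values are also nonnegative.

The sum of the values played therefore falls short of $K\max_e(\hat V_e-\rho_{k_e})_+$ by at most

$$\sum_e\Big(1+\sum_{0<j<k_e}2\rho_j\Big)\le5\sqrt\Lambda\sum_e\sqrt{k_e}.$$

The exceptional event costs at most $1$ in expectation. □

**Lemma 7** *Let $L^*$ be a list of allowed entries with total cost at most $2$ for some $R'$. The list $L$ built for this $R'$ satisfies $F(L)\ge F(L^*)-9/K$.*

Proof. Let $\gamma=F(L^*)-F(L)$ for the current list $L$. Adding entries never increases $\gamma$, so suppose $\gamma>8/K$. Since $F$ is an expected maximum,

$$\gamma\le\sum_{e\in L^*}\big(F(L+e)-F(L)\big).$$

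Some entry therefore gains at least $\gamma/2$ per unit cost. The estimated gains per unit cost are accurate to $2/K$. So the chosen entry $e$ gains at least $\chi(e)(\gamma/2-4/K)$.

Thus $\gamma-8/K$ is multiplied by at most $1-\chi(e)/2\le\exp(-\chi(e)/2)$. When the total cost reaches $2\Lambda$, we have $\gamma\le8/K+\exp(-\Lambda)\le9/K$. □

Proof. (of Theorem 1) There are $O(K^2\Lambda N)$ rounds of Algorithm 2. Each uses $O(Nn)$ tasks for matrix entries and $\tilde O(K^4)$ tasks to examine splits. Each of the $O(\Lambda)$ lists is built in at most $K$ steps. A step examines $\tilde O(K^2N)$ entries, using $\tilde O(K^4)$ tasks for each. The total is $\tilde O(K^2N^2n+K^7N)$, which is within the stated $T_1$.

Call a type *common* if $p_cK'\ge1$. Let $L^*$ contain one entry $(\pi_c,k_c)$ for each common type. Here $\pi_c$ comes from Lemma 5, and $k_c$ is the largest power of two not exceeding $p_cK'$. Then $\sum_ck_c\le K'$ and $\sum_c\sqrt{k_c}\le R_p$. So for the guess $R'\in[R_p,2R_p)$, the entries of $L^*$ are allowed and cost at most $2$ in total. Moreover,

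$$K\Big(\sum_cp_cV_c^*-F(L^*)\Big)\le\sum_{c\text{ common}}Kp_c\Big(\frac{10\sigma}{\sqrt{p_c}}+\sqrt{\frac{2\Lambda}{p_cK'}}\Big)+\sum_{c:\ p_cK<3\Lambda}Kp_c=O(\Lambda R_p).$$

The list built for this $R'$ has $\sum_e\sqrt{k_e}\le3\Lambda R'\le6\Lambda R_p$. By Lemma 7, its value of $G$ is at least $K\sum_cp_cV_c^*-O(\Lambda^{3/2}R_p)$. The selected list is worse by at most $2/K$. Lemma 6 completes the proof. □

## 5 LOWER BOUNDS

### 5.1 REGRET PER TASK

**Theorem 2** *For every $K$ and every $p$ with $\max_cp_c\le1/2$, there are types with $H=1$ on which every agent has expected regret $\Omega(R_p)$ in each task. This holds even if the agent knows $p$ and the models.*

Proof. All rewards are Bernoulli. We use $\mathrm{KL}(\frac12-\Delta\,\|\,\frac12+\Delta)\le16\Delta^2$ for $\Delta\le1/4$.

First suppose $R_p<256\sqrt K$. Divide the types into two groups, each of probability at least $1/4$. Give one group two actions with means $\frac12\pm\frac1{8\sqrt K}$, and swap the means in the other group. The two laws of a task are within total variation $1/2$. The expected numbers of wrong actions in the two groups therefore sum to at least $K/2$, and the regret is at least $\sqrt K/32$.

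Now suppose $R_p\ge256\sqrt K$. Use one action for each type with $p_c>0$, and let $\Delta_c=\min\{1,(p_cK)^{-1/2}\}/200$. Action $c$ has mean $\frac12+\Delta_c$ in type $c$, and $\frac12-\Delta_c$ in the other types. Put $x_c=p_cK\Delta_c$ and $U=\sum_cx_c=R_p/200$.

Let $\mathbb P_0$ be the law under which every action has its lower mean. Let $B_c$ be the event that action $c$ is played more than $16p_cK$ times, and put $q_c=\mathbb P_0(B_c)$. Markov's inequality gives $\sum_cp_cq_c\le1/16$.

A $[0,1]$-valued statistic that vanishes on $B_c$ depends on at most the first $16p_cK$ rewards of action $c$. By Pinsker's inequality, its means under $\mathbb P_0$ and under type $c$ differ by at most $1/16$.

Let $X=\sum_cx_c\mathbf 1_{B_c}\in[0,U]$. In type $c$, the regret is at least $X$ outside $B_c$. If $\mathbb E_0X\ge U/2$, the expected regret is thus at least

$$\sum_cp_c\big(\mathbb E_0X-Uq_c-U/16\big)\ge3U/8.$$

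Otherwise $\sum_cx_c(1-q_c)\ge U/2$. In a type with $p_c\le1/32$, the regret is at least $K\Delta_c/2$ outside $B_c$. The remaining types number fewer than $32$ and contribute at most $U/8$ to $U$. The expected regret is then at least

$$\tfrac12\sum_{c:\ p_c\le1/32}x_c\big(1-q_c-\tfrac1{16}\big)\ge\tfrac12\big(\tfrac U2-\tfrac U8-\tfrac U{16}\big)\ge\tfrac U8.\qquad□$$

### 5.2 NUMBER OF TASKS

**Theorem 3** *There is an absolute constant $c_1$ with the following property. Let $d_0=q^2$ for a prime $q\ge5$, let $A\ge2$, and let the integer $M$ satisfy $\ln M\ge c_1(K+\ln(d_0A))$. There are a value class of size $2d_0^2M$ and a family of problems that it realizes, each with two equally likely types, $A$ actions, Bellman rank at most $d_0$, and horizon $1+\lceil2\log_Ad_0\rceil$. For every agent and every*

$$T\le\frac{(d_0A)^2\ln M}{10^4K^4},$$

*some problem in the family forces expected total regret at least $TK/8$.*

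Take $K$ to be a large constant and $\ln|\mathcal F|\ge d_0$. Theorem 1 brings the total regret below $TK/8$ once $T$ reaches $\tilde O((d_0A)^2\ln|\mathcal F|)$. Theorem 3 shows that this is optimal up to logarithmic factors.

Proof. The two types will be mirror images, so that information comes only from pairs of episodes in the same task.

*Construction.* Let $\mathcal J$ be the set of $d_0^2$ polynomials of degree at most $3$ over $\mathbb F_q$. Let $\lambda(j,j')$ be the fraction of points at which $j$ and $j'$ agree. This is $1/q$ times the inner product of the indicator vectors of their graphs in $\mathbb F_q^2$. Distinct polynomials have $\lambda\le3/q$, so for every $j$,

$$\frac1{|\mathcal J|}\sum_{j'}\lambda(j,j')^4\le\frac{82}{d_0^2}. \tag{5}$$

The first $H-1$ actions select some $j\in\mathcal J$ by moving down a deterministic tree without rewards. Surplus leaves are assigned arbitrarily. The last state is $(j,x)$, where the context $x$ is drawn afresh in each episode.

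The context consists of $M$ independent, uniformly random ordered pairs $(a_w^+,a_w^-)$ of distinct actions, one for each $w\le M$. Put $z_w(x,a)=\mathbf 1\{a=a_w^+\}-\mathbf 1\{a=a_w^-\}$. In the MDP $(j^*,w,\eta)$, where $\eta=\pm1$, the last action $a$ gives a Bernoulli reward with mean

$$\tfrac12+\tfrac14\,\eta\,\lambda(j,j^*)\,z_w(x,a).$$

Every such MDP has optimal value $3/4$. The problem $(j^*,w)$ has the two types $\eta=\pm1$.

Let $\mathcal F$ consist of the optimal action-value functions of all these MDPs. For $f=(j_f,w_f,\eta_f)$, choose the greedy last action $a_f(x)=a^{\eta_f}_{w_f}$. Average Bellman errors vanish before step $H$. At step $H$, when $\pi_g$ leads to $j$, the error is

$$\tfrac14\lambda(j,j_f)-\tfrac14\eta\,\lambda(j,j^*)\,\mathbb E_xz_w(x,a_f(x)).$$

For each $f$, this is linear in the indicator vector of the graph of $j$. So the Bellman rank is at most $d_0$.

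*Truncation.* Fix $j^*$. Let $P_w$ be the law of the whole interaction in problem $(j^*,w)$. Let $P_0$ be the law when all final rewards are fair coins.

Say that $w$ *stops* at the first task boundary where its likelihood ratio against $P_0$ exceeds $\sqrt M$. Let $P_w'$ follow $P_w$ until then and use fair coins afterwards. Write $Z_w$ for the running likelihood ratio of $P_w'$, and $Y=M^{-1}\sum_wZ_w$. Both are martingales of mean $1$ under $P_0$.

Put $\nu_w=Z_w/M$ until $w$ stops, and $\nu_w=0$ afterwards. Then $\sum_w\nu_w\le Y$. Also $\nu_w\le M^{-1/2}$ at task boundaries, and $\nu_w\le1.5^KM^{-1/2}$ at all times.

In episode $k$ of a task, write $\lambda_k=\lambda(j_k,j^*)$ and $z_{w,k}=z_w(x_k,a_k)$. Let $y_k=\pm1$ be twice the reward minus one. Let $h_{w,k}$ be the posterior mean of $\eta$ under $P_w$ just before this episode. If $w$ has not stopped, the episode multiplies $Z_w$ by

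$$1+\tfrac12y_kh_{w,k}\lambda_kz_{w,k}.$$

Bayes' rule replaces $h$ by $(h+b)/(1+hb)$, where $b=y_k\lambda_kz_{w,k}/2$. This changes $h$ by at most $2|b|$. Since $h_{w,1}=0$,

$$|h_{w,l}|\le\sum_{k<l}\lambda_k|z_{w,k}|. \tag{6}$$

*The truncated mixture is close to $P_0$.* Whichever action is chosen, the squared increment of $Y$ in episode $k$ is at most

$$\tfrac14\sum_a\Big(\sum_w\nu_wh_{w,k}z_w(x_k,a)\Big)^2.$$

The weights are fixed before $x_k$ is drawn. For each $a$, the variables $z_w(x_k,a)$ are independent across $w$, with mean $0$ and variance $2/A$. So the conditional mean of this expression is at most $\frac12\sum_w\nu_w^2$. Summing over episodes shows that, at every time,

$$\mathbb E_0|Y-1|\le\zeta:=\big(TK\,1.5^KM^{-1/2}\big)^{1/2}. \tag{7}$$

For large $c_1$, our bounds on $M$ and $T$ ensure $TK^4\zeta\le1/100$.

*Truncation is rare.* Consider one task, conditional on the earlier ones. Its likelihood ratio $t$ is at most $1.5^K$. For all $t>0$,

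$$t\ln t-t+1\le\big(1+(\ln t)_+\big)(t-1-\ln t).$$

Taking expectations under $P_0$ shows that the divergence of $P_w$ from $P_0$ in this task is at most $1+K/2$ times the reverse divergence. By the chain rule, the reverse divergence is at most $\frac14\mathbb E_0\sum_lh_{w,l}^2\lambda_l^2z_{w,l}^2$. With (6) and Cauchy–Schwarz, the forward divergence is therefore at most

$$K^2\,\mathbb E_0\Big[\sum_{k<l}\lambda_k^2\lambda_l^2z_{w,k}^2z_{w,l}^2\ \Big|\ \text{earlier tasks}\Big].$$

Apply the chain rule across tasks. With $\nu_w$ evaluated at the start of each task,

$$\frac1M\sum_w\mathrm{KL}(P_w'\|P_0)\le K^2\sum_{\text{tasks}}\sum_{k<l}\mathbb E_0\Big[\lambda_k^2\lambda_l^2\sum_w\nu_wz_{w,k}^2z_{w,l}^2\Big]. \tag{8}$$

For fixed actions $a,a'$, consider the sum $\sum_w\nu_wz_w(x_k,a)^2z_w(x_l,a')^2$. Its conditional mean is at most $4Y/A^2$, and its conditional variance is at most $4A^{-2}\sum_w\nu_w^2$. The largest deviation over the $A^2$ pairs of actions thus has expectation at most $2M^{-1/4}\le2\zeta$. By (7), each expectation in (8) is at most

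$$4A^{-2}\,\mathbb E_0[\lambda_k^2\lambda_l^2]+3\zeta.$$

Now average over $j^*$. The law $P_0$ does not depend on $j^*$, so (5) and $2\lambda_k^2\lambda_l^2\le\lambda_k^4+\lambda_l^4$ give

$$\operatorname*{avg}_{j^*,w}\mathrm{KL}(P_w'\|P_0)\le\frac{164\,TK^4}{(d_0A)^2}+1\le0.02\ln M+1.$$

By the maximal inequality for nonnegative martingales, $P_0(w\text{ stops})\le M^{-1/2}$. Data processing for this event yields

$$P_w'(w\text{ stops})\le\frac{\mathrm{KL}(P_w'\|P_0)+\ln2}{\frac12\ln M}.$$

The average of the right side is at most $0.1$. The left side bounds the total variation between $P_w$ and $P_w'$.

Together with (7), this puts the mixture of all problems within total variation $0.11$ of $P_0$. Its expected reward per episode is at most $0.61$, while the optimum is $0.75$. □

The square is caused by hiding the types, as the following comparison shows.

**Proposition 1** *If types are revealed during phase one, the per-task guarantee of Theorem 1 can be obtained after $\mathrm{poly}(C,K)\cdot\tilde O(dW(d+\ln|\mathcal F|))$ tasks.*

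Proof. Treat each type separately, for $N=\tilde O(d)$ rounds. In round $i$, maximize $v_f$ over those $f$ whose estimated vector $(\mathcal E_c(g_j,f))_{j<i}$ has Euclidean norm at most $K^{-1/2}$. Then probe the maximizer $g_i$ in $n=\tilde O(KW(d+\ln|\mathcal F|))$ tasks of that type.

Along a fixed unit direction, the estimation error is a martingale with increments at most $2W/n$ and total variance at most $W/n$. Lemma 8 and the net argument of Lemma 1 make all these vectors accurate to $K^{-1/2}$. So $f_c$ always qualifies. Lemma 4, applied to one type, and Assumption 3 then give a round whose policy is $O(K^{-1/2})$-optimal.

With high probability, every type with $p_c\ge2/K$ occurs $nN$ times within $\tilde O(KnN)$ tasks. The resulting pool of at most $CN$ policies has the property in Lemma 5. Select and play the list as before. □

## 6 RELATED WORK

The closest work is that of Brunskill and Li [2013], from which we take the model of hidden types and the two-phase design. They count mistakes in discounted tasks, whereas we measure episodic regret, so the bounds are not directly interchangeable. Nguyen and Mehta [2023] allow an adversarial task order, but keep finite communicating MDPs, separated models and long tasks. Liu et al. [2016] extend the identification approach to continuous states. In latent MDPs [Kwon et al., 2021], each task is a single episode and the benchmark is a policy that does not know the type.

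Other work obtains fast adaptation from a small set of policies. Ye et al. [2023] collect such a set by solving sampled training tasks, which short tasks do not permit. Mutti and Tamar [2024] assume that the models have already been recovered. Azizi et al. [2022] select a few bandit arms by submodular maximization, and our greedy list follows that idea. Our phase-two rule is in the spirit of the unequal exploration of Lattimore [2015]. Duong et al. [2024] remove task-diversity assumptions for sequences of linear bandits.

Optimistic elimination by average Bellman errors is due to Jiang et al. [2017]. Our assumptions are a variant of the bilinear classes of Du et al. [2021], who use the potential argument behind Lemma 4. The maximum-volume basis is the barycentric spanner of Awerbuch and Kleinberg [2008].

Three further ingredients come from statistics. Products of observations within a task are used for mixed linear regression by Kong et al. [2020]. The quantity (1) is a norm-constrained Christoffel function of degree one, a classical bound on the mass at a point [Akhiezer, 1965]. Overlapping splits controlled by squared masses come from the multifilter of Diakonikolas et al. [2018]. What we add is their use for exploration with hidden types, the charging of a filter's episodes to the mass it removes, and the matching lower bound on the number of tasks.

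## 7 CONCLUSIONS

For classes of low Bellman rank, polynomially many short, unlabeled tasks remove the complexity of the class from the per-task regret. What remains is determined by the task distribution and matches, up to logarithms, the worst-case regret of an agent that knows the models. The price of not observing the types is that $d_0A$ is squared in the number of tasks.

Several questions remain. We have not optimized the powers of $K$, $C$ and $H$ in $T_1$, and special classes such as finite MDPs may need fewer tasks. Like the method of Jiang et al. [2017], our algorithm searches over $\mathcal F$ and is not computationally efficient in general. Our guarantee averages over independent types and applies after phase one, so it does not exclude negative transfer on an individual task. Extending it to continuing tasks or to an adversarial task order is also open.

## A A CONCENTRATION INEQUALITY

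**Lemma 8 (Freedman [1975])** *Let $X$ be a finite sum of martingale differences, each bounded by $b$ in absolute value. Suppose their conditional variances total at most $v$ almost surely. Then for all $x>0$,*

$$\Pr(|X|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

## B DYNAMIC BAYES NETWORKS

Let a state consist of $m$ variables with finite domains. Given the state and action, the next variables are independent, and each depends on the action and a bounded number of current variables. Both the parent sets and the probability tables may vary with the type. The reward is a known function of the state and action, with total at most $1$ along every sequence. Unknown rewards can be included as state variables.

Let $\mathcal F$ be the class of all such models. For a model $g$, let $\pi_g$ and $v_g$ be its optimal policy and value, and use $\pi_g$ as the probe. Let $U_{g,h}(s,a,y_1,\dots,y_i)$ be the expected optimal value at step $h+1$ under $g$, given $(s,a)$ and the first $i$ next variables. Define

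$$\ell_g(f,\tau)=\sum_{h=1}^H\sum_{i=1}^m\Big[\sum_yP_{f,i}(y\mid s_h,a_h)\,U_{g,h}(s_h,a_h,s_{h+1}^{<i},y)-U_{g,h}(s_h,a_h,s_{h+1}^{\le i})\Big].$$

If $f$ is the true model, every bracket has mean zero, which gives Assumption 2. If $f=g$, the sums telescope to $v_g$ minus the return, which gives Assumption 3.

Represent $f$ by its tables for all possible parent sets, with zeros for the unused sets. The score is affine in this vector, whose dimension $P$ is polynomial in $m$, $A$ and the domain size. Assumptions 4 and 5 therefore hold with $d=P+1$ and $W=(mH)^2$. Discretizing the tables gives a cover of log-size $\tilde O(P)$.
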